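\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\C}{\mathrm{C}}
\DeclareMathOperator{\diag}{diag}

\title{Competition and Collusion in Logit Two-Sided Markets with Small
Cross-Side Externalities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Chica, Guo and Lerman on
two-sided markets with $N\ge2$ platforms, logit demand, linear externalities
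and an outside option. Suppose that, on each side, taste heterogeneity
exceeds $2(N-1)/N^2$ times the within-side externality, and that the
cross-side externalities are sufficiently small. Then the symmetric
competitive and collusive equilibria exist and are unique, and collusion
yields lower net utility, lower participation and higher prices on both
sides. As in the original proof, competitive equilibrium refers to small
price deviations. The original argument signs polynomials of degrees six and
seven by computer algebra. Ours uses one elementary derivative bound and
Jensen's inequality. We also show by a duopoly example that these hypotheses
do not rule out profitable large deviations, and we rule them out under a
stronger bound on the within-side externalities.
\end{abstract}

\section{Introduction}

Marketplaces, ride-sharing services and dating apps compete with one another,
and also with the choice of using no platform at all. When users have this
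choice, a platform cartel affects the size of the market as well as its
prices. Network externalities make the effect hard to compute, since a price
change by one platform alters the value of joining every other platform.

\citet{CGL}, henceforth CGL, study this question for $N$ platforms facing
logit demand. Their main result compares competition with collusion (their
Proposition 4.11). It rests on their pricing formulas and on the existence
and uniqueness of the two equilibria (their Propositions 3.2--3.5). It assumes
that the cross-side externalities are sufficiently small and that, on each
side $k$, the taste heterogeneity $\beta_k$ and the within-side externality
$\phi_{kk}$ satisfy $\beta_k>2(N-1)\phi_{kk}/N^2$. Their proof solves linear
systems for the first and second derivatives of prices. It then uses
Mathematica to determine the signs of the fifteen coefficients of two
polynomials, of degrees six and seven.

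We prove these five propositions by hand, on the same parameter regions and
without using any result of CGL. The proof rests on three observations. First,
in terms of market shares, the competitive first-order condition without
cross-side externalities is a scalar equation whose derivative is visibly at
least $N$. Second, Jensen's inequality reduces the second-order condition to
$2\phi_{kk}x_k(1-x_k)<\beta_k$, where $x_k<1/N$ is a platform's share. This
explains the constant $2(N-1)/N^2$. Third, the competitive pricing matrix has
a one-line formula. It yields the comparison with collusion, and also a bound
on prices that preserves uniqueness under small cross-side externalities.

The meaning of equilibrium needs care. CGL establish a competitive equilibrium
by verifying first- and second-order conditions, which exclude small
deviations, and we prove their result in this sense. The version that excludes
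all deviations is false in part of their parameter region: we give a duopoly
that satisfies their hypotheses and has no symmetric pure-strategy Nash
equilibrium. We prove that version when $\phi_{kk}\le\min\{2,N-1\}\beta_k$ on
both sides and the cross-side externalities are sufficiently small. These two
additions are not needed for the main proof.

\textbf{Related Literature.} The model descends from \citet{RT},
\citet{Armstrong} and \citet{TZ}. The closest work is CGL, and we know of no
other proof of their result. We keep their plan of solving the model without
cross-side externalities and then perturbing. We also follow them and
\citet{TZ} in differentiating with respect to the deviating platform's shares.
The implicit function theorem, which CGL use for the perturbation, gives
uniqueness only near the unperturbed solution. Our price bound excludes the
remaining solutions.

Several of our tools are standard for logit demand. Writing prices as explicit
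functions of shares is the inversion of \citet{Berry}. \citet{LH} use the
concavity of profit in shares to compare monopoly with oligopoly in the
absence of network effects, and \citet{DCW} study a multiproduct logit
monopolist with network effects. \citet{dPL} show that a symmetric price
equilibrium between competing networks requires enough differentiation, and
our duopoly example is an instance of this phenomenon. \citet{PS} take a
different approach to logit platform oligopoly, based on aggregative games.

\textbf{Organization of the Article:} Section~\ref{sec:model} sets up the
model. Section~\ref{sec:eq} finds the two equilibria, and
Section~\ref{sec:compare} compares them. Section~\ref{sec:large} treats large
deviations, and Section~\ref{sec:concl} concludes. All proofs are in
Appendix~\ref{app}.

\section{The Logit Platform Model}\label{sec:model}

There are $N\ge2$ platforms, so each has $n:=N-1$ rivals. Each side
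$k\in\{b,s\}$ has a unit mass of users. Platform $i$ charges
$\vp^i=(p_b^i,p_s^i)^T\in\R^2$ and attracts the shares $\vx^i=(x_b^i,x_s^i)^T$.
The shares of the outside option are $\vx^0$. Externalities are described by a
real $2\times2$ matrix $\Phi=(\phi_{kl})$, whose cross-side entries we collect
in $\eta:=(\phi_{bs},\phi_{sb})$.

$(i)$ \textbf{Stage 2 (users' choices):} The deterministic utility on side $k$
is $u_k^i=(\Phi\vx^i)_k-p_k^i$ for platform $i$, and a constant $u_k^0$ for
the outside option. Users add i.i.d.~Gumbel shocks of scale $\beta_k>0$ to
these utilities and pick the best alternative. The shares thus solve the logit
equations
\begin{equation}\label{logit}
x_k^i=\frac{e^{u_k^i/\beta_k}}{\sum_{j=0}^Ne^{u_k^j/\beta_k}},
\qquad i=0,\dots,N,\quad k\in\{b,s\}.
\end{equation}
Equivalently, the shares on each side are positive, sum to one, and satisfy
\begin{equation}\label{inverse}
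p_k^i=(\Phi\vx^i)_k-u_k^0-\beta_k\ln x_k^i+\beta_k\ln x_k^0,
\qquad i=1,\dots,N.
\end{equation}
In a \emph{symmetric state}, all platforms have the same shares
$\vx\in X:=(0,1/N)^2$. The outside share is then $y_k:=1-Nx_k$, and the common
price is
\begin{equation}\label{P}
P(\vx):=\Phi\vx-\vu_0-\vbeta\vz,\qquad z_k:=\ln(x_k/y_k),
\end{equation}
where $\vu_0=(u_b^0,u_s^0)^T$ and $\vbeta=\diag(\beta_b,\beta_s)$. The quantity
$z_k$ is the \emph{normalized net deterministic utility} of CGL, that is,
$(u_k^i-u_k^0)/\beta_k$. The map $\vx\mapsto\vz$ is a bijection from $X$ onto
$\R^2$, with inverse $x_k=1/(e^{-z_k}+N)$.

$(ii)$ \textbf{Stage 1 (platforms' pricing):} Costs are zero, and there are
two regimes.

(a) Competition: Platform $i$ maximizes $\pi^i=\vx^i\cdot\vp^i$. Near a
symmetric state, the shares are a smooth function of the prices
(Proposition~\ref{prop:shares}). The state is a symmetric \emph{local
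competitive Nash equilibrium} (local CNE) if, with these shares, no
sufficiently small unilateral price change raises the deviator's profit. If
\eqref{logit} has a unique solution for all prices, then every symmetric
pure-strategy Nash equilibrium is a local CNE.

(b) Collusion: The platforms charge common prices and, as in CGL, have equal
shares. A \emph{collusive equilibrium} (CE) is a maximizer over $X$ of the
joint profit $\Pi(\vx):=N\,\vx\cdot P(\vx)$.

The main hypothesis is
\begin{equation}\label{cond}
\beta_k>f(N)\phi_{kk}\quad\text{for }k\in\{b,s\},
\qquad\text{where } f(N):=\frac{2(N-1)}{N^2}.
\end{equation}
It holds automatically when $\phi_{kk}\le0$, so it is condition (19) of CGL.
Since $f(N)\ge1/N$, it implies that
$\delta:=\min_k(N\beta_k-\phi_{kk})$ is positive. As in CGL, each constant
$\epsilon$ below may depend on all parameters other than $\eta$.

\section{Equilibrium}\label{sec:eq}

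We work backward from the users' stage. Both stages are governed by two
matrices, which are evaluated at a symmetric state $\vx$:
\[
A:=\diag\Big(\frac{\beta_b}{x_b},\frac{\beta_s}{x_s}\Big)-\Phi,\qquad
D:=\diag\Big(\frac{\beta_b}{y_b},\frac{\beta_s}{y_s}\Big).
\]

\subsection*{Stage 2 Solution: Market Shares}

\begin{proposition}[Shares near a symmetric state]\label{prop:shares}
Suppose that \eqref{cond} holds and $|\eta|<\delta$. At every $\vx\in X$, the
matrix $A+cD$ is invertible for all $c\ge0$, and
\begin{equation}\label{normbound}
\|D(A^T+nD)^{-1}\vv\|_1\le\|\vv\|_1\quad\text{for all }\vv\in\R^2.
\end{equation}
Moreover, \eqref{inverse} defines a diffeomorphism from a neighborhood of the
shares $(\vx,\dots,\vx)$ onto a neighborhood of the prices
$(P(\vx),\dots,P(\vx))$.
\end{proposition}

\subsection*{Stage 1 Solution: Prices}

We begin with competition. Let platform 1 deviate from a symmetric state while
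its rivals keep their prices, and denote its shares by $\vq$.

\begin{proposition}[Competitive first-order condition]\label{prop:foc}
Suppose that \eqref{cond} holds and $|\eta|<\delta$. Near each symmetric state
$\vx$, the deviator can equivalently choose $\vq$ instead of $\vp^1$. The
gradient of $\pi^1$ with respect to $\vq$ vanishes at $\vq=\vx$ if and only if
\begin{equation}\label{foc}
P(\vx)=H\vx,\qquad\text{where } H:=\big(I+D(A^T+nD)^{-1}\big)A^T.
\end{equation}
\end{proposition}

This is the pricing formula (13) of CGL. To see this, write
$H=A^T+D-nD(A^T+nD)^{-1}D$ and invert the $2\times2$ matrix. The result is
their matrix (14), since in their notation $d_k=D_{kk}$,
$h_k=\beta_k/x_k+\beta_k/y_k$, $K_k=-(A+nD)_{kk}$, $J_\phi=\det(A+nD)$ and
$L_k=nd_k/J_\phi$.

\begin{proposition}[Existence and uniqueness of the symmetric local CNE]
\label{prop:cne}
Suppose that \eqref{cond} holds. There exists $\epsilon>0$ such that, for
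$|\eta|<\epsilon$, equation \eqref{foc} has exactly one solution $\vx^*\in X$.
This solution is continuous in $\eta$, and the Hessian of $\pi^1$ with respect
to $\vq$ is negative definite there. Consequently, $\vx^*$, with prices
$\vp^*=H\vx^*$, is the unique symmetric local CNE.
\end{proposition}

We turn to collusion. The following condition is equation (20) of CGL.

\begin{proposition}[Collusive first-order condition]\label{prop:focC}
For any $\Phi$, we have $\nabla\Pi=N(P(\vx)-H^\C\vx)$, where
$H^\C:=A^T+ND$. The first-order condition of the cartel is therefore
\begin{equation}\label{focC}
P(\vx)=H^\C\vx.
\end{equation}
\end{proposition}

\begin{proposition}[Existence and uniqueness of the CE]\label{prop:ce}
For any $\Phi$, a CE exists and solves \eqref{focC}. Suppose further that
\begin{equation}\label{condC}
c_k:=\tfrac{27}{4}N\beta_k-2\phi_{kk}>0\ \text{ for }k\in\{b,s\},
\qquad\text{and}\qquad(\phi_{bs}+\phi_{sb})^2<c_bc_s.
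\end{equation}
Then the Hessian of $\Pi$ is negative definite throughout $X$, and
\eqref{focC} has exactly one solution $\vx^\C$. This solution is continuous in
$\eta$ and, with prices $\vp^\C=H^\C\vx^\C$, is the unique CE.
\end{proposition}

The inequality $c_k>0$ says that $\beta_k>8\phi_{kk}/(27N)$, which is
condition (23) of CGL. Since $f(N)\ge1/N$, condition \eqref{cond} implies
\eqref{condC} for all small $\eta$.

\section{Competition versus Collusion}\label{sec:compare}

We now state the main result, which is Proposition 4.11 of CGL. Let $\vz^*$
and $\vz^\C$ correspond to $\vx^*$ and $\vx^\C$ through \eqref{P}.

\begin{proposition}[Comparison of the two equilibria]\label{prop:main}
Suppose that $N\ge2$ and \eqref{cond} holds. There exists $\epsilon>0$ such
that, for $|\eta|<\epsilon$, the symmetric local CNE and the CE exist, are
unique, and satisfy the following on each side $k\in\{b,s\}$:
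\begin{itemize}
\item[(i)] collusion lowers the normalized net deterministic utility,
$z_k^\C<z_k^*$;
\item[(ii)] collusion lowers participation, $Nx_k^\C<Nx_k^*$;
\item[(iii)] collusion raises the price, $p_k^\C>p_k^*$.
\end{itemize}
\end{proposition}

The reason is visible in the two pricing matrices. When $\eta=0$, the entries
$H_{kk}$ and $H^\C_{kk}$ are the price cuts needed to gain a marginal user per
platform. A single platform draws some of its new users from its rivals, while
the cartel must draw all of them from the outside option. Hence
$H_{kk}<H_{kk}^\C$, and the cartel stops expanding earlier.

\section{Large Deviations from the Competitive Prices}\label{sec:large}

The proof of Proposition 3.3 in CGL, like that of Proposition~\ref{prop:cne},
examines only small deviations. No proof can cover all deviations under
\eqref{cond} alone, as the following example shows.

\begin{proposition}[A profitable large deviation]\label{prop:example}
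Let $N=2$, $\beta_b=\beta_s=1$, $\phi_{bb}=\phi_{ss}=1.95$, $\eta=0$ and
$u_b^0=u_s^0=u^0$. Then \eqref{cond} holds, and \eqref{logit} has a unique
solution for all prices. If $u^0$ is sufficiently negative, the pricing game
has no symmetric pure-strategy Nash equilibrium.
\end{proposition}

In this example, network effects push the competitive price close to zero. A
platform then does better by charging a high price to the few users who
strongly prefer it. A stronger bound on $\phi_{kk}$ rules this out.

\begin{proposition}[Global optimality]\label{prop:global}
Suppose that $\phi_{kk}\le\min\{2,N-1\}\beta_k$ for $k\in\{b,s\}$. Then
\eqref{cond} holds, and there exists $\epsilon>0$ such that, for
$|\eta|<\epsilon$, no unilateral deviation from $\vp^*$ raises the deviator's
profit, whichever solution of \eqref{logit} follows it.
\end{proposition}

For logit demand, the contraction condition by which CGL guarantee unique
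shares (their Proposition 3.1) forces $|\phi_{kk}|<2\beta_k$. Thus, if $N\ge3$,
that condition holds and $\eta$ is sufficiently small, then $\vp^*$ is the
unique symmetric pure-strategy Nash equilibrium in the usual sense.

\section{Conclusions}\label{sec:concl}

Under \eqref{cond} and small cross-side externalities, the comparison of the
symmetric local CNE with the CE follows from elementary calculus in market
shares. The curvature bound behind the second-order condition also excludes
large deviations when $\phi_{kk}\le\min\{2,N-1\}\beta_k$. We have not
determined the exact region in which large deviations are unprofitable, and we
have not revisited the comparative statics of CGL in $u_k^0$ and $N$.

\appendix
\section{Appendix}\label{app}

We prove the propositions in the order in which they were stated. When
$\eta=0$, the two sides do not interact, and each profit is a sum of two
one-sided profits. In this case we often fix a side, drop the index $k$, and
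write $a:=\phi_{kk}/\beta_k$. Condition \eqref{cond} then reads $af(N)<1$, and
it implies $a<N$.

\begin{proof}[{\bf Proof of Proposition \ref{prop:shares}}]
The diagonal entries of $A$ are at least $\delta$, and its off-diagonal
entries are smaller than $\delta$ in absolute value. For $c\ge0$ and
$\vv\ne0$, the triangle inequality gives
\[
\|(A^T+cD)\vv\|_1\ge\sum_k(A_{kk}+cD_{kk}-|\eta|)\,|v_k|>c\,\|D\vv\|_1.
\]
Hence $A+cD$ is invertible, and the case $c=n\ge1$ gives \eqref{normbound}. At
a symmetric state, the differential of \eqref{inverse} is
\begin{equation}\label{diff}
d\vp^i=-A\,d\vx^i+D\,d\vx^0,\qquad d\vx^0=-\sum_{j=1}^Nd\vx^j.
\end{equation}
Suppose that every $d\vp^i$ vanishes. Summing over $i$ gives
$(A+ND)\,d\vx^0=0$, so $d\vx^0=0$. Then $A\,d\vx^i=0$, so every $d\vx^i$
vanishes. The inverse function theorem completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:foc}}]
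The rivals charge equal prices, so by the local uniqueness in
Proposition~\ref{prop:shares} they have equal shares $\vr$. Their equation in
\eqref{diff} is $A\,d\vr=D\,d\vx^0=-D(d\vq+n\,d\vr)$, which gives
$d\vr=-(A+nD)^{-1}D\,d\vq$. Therefore
\[
d\vp^1=-A\,d\vq+A\,d\vr=-\big(A+A(A+nD)^{-1}D\big)\,d\vq=-H^T\,d\vq.
\]
In particular, $\partial\vq/\partial\vp^1$ is invertible, so $\vq$ is a local
coordinate. The gradient of $\vq\cdot\vp^1(\vq)$ at $\vq=\vx$ is
$P(\vx)-H\vx$.
\end{proof}

{\bf Preliminary result for the proof of Proposition~\ref{prop:cne}.}
The next lemma bounds the curvature of the deviator's profit.

\begin{lemma}[Curvature of profit]\label{lem:curv}
Let $\eta=0$, and fix a side and a common price for the rivals. Consider the
solutions of \eqref{inverse} in which platform 1 has share $q$ and all rivals
have the same share $r$, with $ar<1$. They form a smooth curve parametrized by
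$q$. Along it, the profit $\pi(q)$ of platform 1 on this side satisfies
$\pi''<0$ if $a\le0$, and
\begin{equation}\label{curv}
-\frac{\pi''(q)}{\beta}\ \ge\ \frac{1}{q(1-q)^2}-2a\Big(1+\frac{r}{1-q}\Big)
\qquad\text{if }a>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $y=1-q-nr$ be the outside share, and put $w:=\ln y$ and $\xi:=1/(1-ar)>0$.
The rivals' equation is $w=\ln r-ar+\text{const}$. It makes $r$ an increasing
function of $w$, with $dr/dw=r\xi$ and $d^2r/dw^2=r\xi^3$. Since
$q=1-e^w-nr$, we obtain
\[
\frac{dq}{dw}=-S_1,\qquad\frac{d^2q}{dw^2}=-S_3,\qquad
\text{where } S_j:=y+nr\xi^j>0.
\]
So $q$ is a parameter, with $w'(q)=-1/S_1$ and $w''(q)=-S_3/S_1^3$. By
\eqref{inverse}, $\pi/\beta=q\,(aq-u^0/\beta-\ln q+w)$, and hence
\[
-\frac{\pi''}{\beta}=\frac1q+\frac{2}{S_1}+\frac{qS_3}{S_1^3}-2a.
\]
This is positive if $a\le0$. Let $a>0$, so that $\xi>1$. As $y+nr=1-q$, the
ratio $S_j/(1-q)$ is the $j$th moment of a random variable with values $1$ and
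$\xi$. Thus $S_1\le(1-q)\xi$, and Jensen's inequality gives
$S_3/S_1^3\ge(1-q)^{-2}$. It follows that
\[
-\frac{\pi''}{\beta}\ge\frac1q+\frac{2(1-ar)}{1-q}+\frac{q}{(1-q)^2}-2a.
\]
This is \eqref{curv}, because
$\frac1q+\frac2{1-q}+\frac q{(1-q)^2}=\frac1{q(1-q)^2}$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:cne}}]
We solve \eqref{foc} at $\eta=0$, check the second-order condition there, and
then perturb.

Step (i): Let $\eta=0$ and fix a side. For $0<x<1/N$ we have $ax<1$. Put
$y=1-Nx$ and $\xi=1/(1-ax)$, so that $A=\beta/(x\xi)$ and $D=\beta/y$. Then
\begin{equation}\label{price}
Hx=\beta\,(1-ax+m),\qquad\text{where } m:=\frac{1}{y/x+n\xi},
\end{equation}
and \eqref{foc} becomes
\begin{equation}\label{F}
F(x):=\frac{Hx-P(x)}{\beta}=\ln\frac xy+\frac{u^0}{\beta}+1-2ax+m=0.
\end{equation}
Since $0<m<1/(n\xi)\le1+|a|$, the function $F$ tends to $-\infty$ as $x\to0$
and to $+\infty$ as $x\to1/N$. Let $a_+:=\max\{a,0\}<N$. From $mn\xi<1$ we get
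$m'=m^2(x^{-2}-na\xi^2)\ge-a_+$. As $xy\le1/(4N)$,
\[
F'=\frac1{xy}-2a+m'\ \ge\ 4N-3a_+\ >\ N.
\]
So \eqref{foc} has exactly one solution $\vx^*(0)$, and the Jacobian of
$H\vx-P(\vx)$ is invertible there.

Step (ii): At $\eta=0$ the Hessian of $\pi^1$ is diagonal, with entries given
by Lemma~\ref{lem:curv} at $q=r=x$. An entry is negative if $a\le0$. If $a>0$,
then $x<1/N\le1/2$ gives $2x(1-x)<f(N)$, and \eqref{curv} yields
\[
-\frac{\pi''}{\beta}\ge\frac{1-2ax(1-x)}{x(1-x)^2}
>\frac{1-af(N)}{x(1-x)^2}>0.
\]

Step (iii): By the implicit function theorem, there is an open neighborhood
$U$ of $\vx^*(0)$ in which, for small $\eta$, equation \eqref{foc} has exactly
one solution $\vx^*(\eta)$, and this solution is continuous in $\eta$. The
Hessian of $\pi^1$ is continuous in $(\vx,\eta)$, so it remains negative
definite. To exclude solutions outside $U$, note that by \eqref{normbound}
every solution with $|\eta|<\delta$ satisfies
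\[
\|P(\vx)\|_1\le2\,\|A^T\vx\|_1=2\,\|(\beta_b,\beta_s)^T-\Phi^T\vx\|_1.
\]
The right side is bounded uniformly in $\vx\in X$ and $|\eta|<\delta$. By
\eqref{P}, $\vz$ is then uniformly bounded, so all these solutions lie in one
compact subset of $X$. If solutions outside $U$ existed along a sequence
$\eta\to0$, a limit point would be a second solution at $\eta=0$, contrary to
step (i).

Finally, every symmetric local CNE solves \eqref{foc}, and a solution with a
negative definite Hessian is a local CNE.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:focC}}]
Differentiating \eqref{P} gives $dP=-(A+ND)\,d\vx$. The product rule applied
to $\Pi=N\,\vx\cdot P(\vx)$ gives the claim.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:ce}}]
From $\Pi/N=\vx\cdot\Phi\vx-\vu_0\cdot\vx-\sum_k\beta_kx_k\ln(x_k/y_k)$ we
compute
\[
\frac{\partial_k\Pi}{N}=\big((\Phi+\Phi^T)\vx\big)_k-u_k^0
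-\beta_k\Big(z_k+\frac1{y_k}\Big),\qquad
\frac{\nabla^2\Pi}{N}=\Phi+\Phi^T-\diag\Big(\frac{\beta_k}{x_ky_k^2}\Big).
\]
The function $\Pi$ extends continuously to $[0,1/N)^2$ and tends to $-\infty$
as $\max_kx_k\to1/N$, so it attains a maximum. Since $\partial_k\Pi\to+\infty$
as $x_k\to0$, a maximizer lies in $X$ and solves \eqref{focC}. Next,
$x_ky_k^2=x_k(1-Nx_k)^2\le4/(27N)$. Hence the matrix $-\nabla^2\Pi/N$ has
diagonal entries at least $c_k$ and off-diagonal entries
$-(\phi_{bs}+\phi_{sb})$. Under \eqref{condC} it is positive definite. Then
$\Pi$ is strictly concave and has only one critical point, which is continuous
in $\eta$ by the implicit function theorem.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:main}}]
Propositions~\ref{prop:cne} and \ref{prop:ce} give existence, uniqueness and
continuity in $\eta$. The inequalities are strict, so it suffices to prove
them at $\eta=0$. There $A$ and $D$ are diagonal with positive diagonal
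entries, and
\[
H_{kk}=A_{kk}+D_{kk}\,\frac{A_{kk}}{A_{kk}+nD_{kk}}<A_{kk}+ND_{kk}=H^\C_{kk}.
\]
By \eqref{foc} and Proposition~\ref{prop:focC},
$\partial_k\Pi(\vx^*)=N(H_{kk}-H^\C_{kk})x_k^*<0$. The derivative
$\partial_k\Pi$ depends only on $x_k$, is strictly decreasing, and vanishes at
$x_k^\C$. Hence $x_k^\C<x_k^*$, which is (ii). Part (i) follows because $z_k$
increases with $x_k$. Part (iii) follows because $P_k$ depends only on $x_k$
and has derivative $-H^\C_{kk}<0$.
\end{proof}

This completes the proof of the main result. The remaining two proofs concern
Section~\ref{sec:large}.

\begin{proof}[{\bf Proof of Proposition \ref{prop:example}}]
Here $a=1.95$ and $f(2)=1/2$, so \eqref{cond} holds. If $T$ is one of the
logit probabilities in \eqref{logit}, the absolute values of its derivatives
with respect to the utilities sum to $2T(1-T)\le1/2$. So the right side of
\eqref{logit}, as a function of the shares, is a contraction in the maximum
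norm with constant $a/2<1$. The shares are therefore unique, and $\vp^*$ is
the only candidate for a symmetric Nash equilibrium.

Let $u^0\to-\infty$. By \eqref{F}, $x^*\to1/2$. By \eqref{price},
$m\to1-a/2$ and $p^*\to2-a=1/20$, so the profit per side tends to $1/40$. Now
let platform 1 charge the price $1$ on both sides. It offers a deterministic
utility of at least $-1$, and its rival offers at most $a-p^*<2$. Its profit
per side is thus at least
\[
\frac{e^{-1}}{e^{-1}+e^2+e^{u^0}}\ \longrightarrow\ \frac1{1+e^3}
>\frac1{22}>\frac1{40}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:global}}]
Condition \eqref{cond} holds because $f(2)=1/2$ and $f(N)\le4/9$ for $N\ge3$.

Step (i): Let $\eta=0$ and fix a side, with all rivals charging $p^*$. If two
rivals had shares $r>\tilde r$, then \eqref{inverse} and the convexity of
$t\mapsto1/t$ would give
\[
a=\frac{\ln r-\ln\tilde r}{r-\tilde r}\ge\frac2{r+\tilde r}>2,
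\]
contrary to the hypothesis. So the rivals have a common share $r<(1-q)/n$.
Since $a\le n$, we have $ar<1$, and Lemma~\ref{lem:curv} covers every
deviation. For $0<a\le\min\{2,n\}$,
\[
2a\Big(1+\frac r{1-q}\Big)\le2a\Big(1+\frac1n\Big)\le6<\frac{27}4
\le\frac1{q(1-q)^2}.
\]
Thus $\pi''<0$ along the whole curve, as is also the case for $a\le0$. The
critical point $q=x^*$ is therefore the unique maximizer. This remains true if
we add the endpoint $q=0$, where $\pi$ extends continuously by $0$.

Step (ii): Suppose that profitable deviations exist along a sequence
$\eta\to0$, and pass to a subsequence along which all shares converge. The
rivals' prices $\vp^*(\eta)$ converge, so by \eqref{inverse} the ratios
$x_k^i/x_k^0$, $i\ge2$, have finite positive limits. The deviator's profit is
\[
\sum_kq_k\big((\Phi\vq)_k-u_k^0-\beta_k\ln q_k+\beta_k\ln x_k^0\big).
\]
If $x_k^0\to0$ for some $k$, then $q_k\to1$ and this profit tends to
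$-\infty$, which is impossible. So the limiting shares satisfy the rivals'
equations at $\eta=0$ and earn at least the equilibrium profit. By step (i),
they are the symmetric state $\vx^*(0)$.

On the other hand, the implicit function theorem, with $\eta$ as a parameter,
gives a neighborhood of this state, independent of small $\eta$, in which the
rivals' equations determine all shares smoothly from $(\vq,\eta)$. By
continuity of the Hessian, $\pi^1$ is strictly concave in $\vq$ on a fixed
ball around $\vx^*(0)$, and its critical point there is $\vx^*(\eta)$. The
deviations eventually lie in this neighborhood and ball, so they are not
profitable. This contradiction completes the proof.
\end{proof}

\end{document}
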